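# The Entropy Speed Formula: global convergence of deep sine networks that learn features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal update parameterization (μP) is designed so that the first gradient steps of a wide network move its features and decrease its loss. It does not tell us whether a deep nonlinear network goes on to fit its data. We study this question through the entropy that gradient flow accumulates relative to its Gaussian initialization. An exact *entropy speed formula* expresses the derivative of this entropy in terms of the diagonal of the backward-to-feature kernel. Feature collapse has a high entropy cost, and we deduce that feature learning, loss decay and backward-feature alignment persist on every bounded time interval, for the usual smooth activations. For the sine activation the formula can be integrated: the entropy is asymptotically a function of the weight norms alone. This gives our main result. A wide sine MLP of any depth, with one trainable scale per layer and suitable learning rates, converges exponentially fast to zero loss from its Gaussian initialization. All layers are trained, no noise or penalty is added, and nothing is assumed about the trajectory. The rate is independent of the width and of the labels, however large they are. With frozen scales, convergence can fail only if the weight norms diverge.

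## 1 Introduction

Hyper-parameter scalings for deep neural networks (NNs) are usually derived at initialization. Chizat and Netrapalli [1] showed that the feature speed is determined by the loss decay, the size of the backward pass and the *backward-feature angle* (BFA). They then characterized the scalings that give feature learning, loss decay and balanced contributions of the layers. Their identity holds at all times, but their estimates of its terms use independent Gaussian weights. Training destroys this independence. The features of distinct inputs could then merge, or the backward pass could vanish, and the loss could stall at a positive value.

In this paper we exclude such failures by measuring volumes. At width $m$, the weights with collapsed features have Gaussian measure at most $e^{-hm}$, where $h$ grows with the severity of the collapse. Gradient flow can lead a typical initialization into such a set only by compressing the Gaussian measure by a factor $e^{hm}$. We compute this compression. For sine networks it depends only on the endpoints of the trajectory, so it can be controlled for all time.

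**Contributions.**

- Section 2 proves the *entropy speed formula* (Thm. 2.3). It also shows how the entropy transfers Gaussian estimates to trained weights (Prop. 2.2).
- Section 3 integrates the formula for sine networks (Prop. 3.4) and bounds the Gaussian measure of collapsed networks (Prop. 3.5).
- Section 4 shows that feature learning, loss decay, balanced contributions and a non-degenerate BFA persist on every bounded time interval (Thm. 4.1). This covers any fixed depth and batch size, and activations such as tanh, softplus and GELU.
- Section 5 contains the main result (Thm. 5.1). For sine MLPs with trained scales, the smallest eigenvalue of the Neural Tangent Kernel (NTK) stays above a constant that is independent of time, width and labels. The loss therefore tends to zero exponentially fast. For plain μP gradient flow, the same eigenvalue is bounded below by an explicit function of the weight norms.

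The unconditional convergence theorem requires the sine activation and the trained scales. We do not prove it for other activations or for frozen scales.

**Related work.** Deep networks converge globally in the lazy regime [2, 3, 4], where the features barely move. For shallow mean-field networks, Chizat and Bach [5] proved that the limit of the flow is optimal *if it exists*. The recent extensions of Petit, Poon and Peyré [6] keep this hypothesis. Chen, Vanden-Eijnden and Bruna [7] obtain linear rates when a single layer is trained. Multilayer mean-field results assume convergence of the weights [8] or a small initial loss [9].

For deep networks in μP [10], exponential convergence is known for linear activations [11]. Limit theorems for nonlinear networks, such as [10, 12], concern a fixed number of steps. The closest nonlinear result is due to Chen, Yang, Zhao and Gu [13]. They show that at infinite width the features remain linearly independent after each step, and deduce optimality if the weights stop moving after finitely many steps. To our knowledge, Thm. 5.1 is the first unconditional convergence theorem for noiseless training of all layers of a nonlinear MLP of arbitrary depth, from Gaussian weights, in the feature learning regime.

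Several of our tools have precedents. The density of the parameters along deterministic training is tracked through the Laplacian of the loss in [14, 15], for variational inference and generalization bounds. Tsipory et al. [16] transfer a Gaussian NTK estimate along *Langevin* dynamics by a change of measure. Their argument relies on the noise and, for deep networks, gives convergence to a positive loss floor. Exponentially parameterized scales appear in [17], the conservation law (4) below is of the type found in [18], and deep sine networks were popularized in [19]. The main new ingredient here is the integration of the entropy in Prop. 3.4.

**Notations.** We write $[a:b]=\{a,\dots,b\}$, $\odot$ for the entrywise product, and $\|x\|_{\rm rms}=\|x\|/\sqrt p$ for $x\in\mathbb R^p$. Unmarked norms are Euclidean or Frobenius. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-am}$ for all $m\ge m_0$. Here $a>0$ and $m_0$ may depend on all fixed quantities, including the labels. Constants $c,C>0$ depend only on the inputs and on the quantities $L,\phi,\alpha,\bar\sigma$ introduced below. Constants $c_R,C_R$ may also depend on the labels and on a radius $R$. No constant depends on $m$ or on time.

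## 2 The Entropy Speed Formula

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$, labels $y\in\mathbb R^n$ and a depth $L\ge2$. The forward pass on input $x_i$ is
$$
g_0^i=\sqrt m\,x_i,\qquad f_\ell^i=\sigma_\ell W_\ell\, g^i_{\ell-1}\ \ (\ell\le L),\qquad g^i_\ell=\phi(f^i_\ell)\ \ (\ell<L),\qquad F_i=f_L^i/\sqrt m. \tag{1}
$$
Here $W_1\in\mathbb R^{m\times d}$, $W_L\in\mathbb R^{1\times m}$, and the other matrices are $m\times m$. The scales are $\sigma_\ell=\bar\sigma_\ell\, e^{\alpha s_\ell}$, where $\bar\sigma_\ell>0$ and $\alpha\geq0$ are fixed and $s_\ell\in\mathbb R$ is trainable. We assume throughout:

- **(H1)** The inputs are unit vectors, and $x_i\neq\pm x_k$ for $i\ne k$.
- **(H2)** The activation $\phi$ is real analytic and not a polynomial, and $\phi',\phi''$ are bounded.
- **(H3)** At time $0$, the entries of the $W_\ell$ and the $s_\ell$ are independent $\mathcal N(0,1/m)$ variables.

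Any finite set of distinct inputs satisfies (H1) once it is lifted to an open hemisphere.

Let $w_\ell=(W_\ell,s_\ell)$, $\nabla_\ell=\nabla_{w_\ell}$, $r=F-y$ and $\mathcal L=\frac12\|r\|^2$. We study the gradient flow
$$
\dot w_\ell=-\eta_\ell\nabla_\ell\mathcal L,\qquad\text{where }\ \eta_\ell=\prod_{k<\ell}\sigma_k^2\ \text{ for }\ell\in[1:L+1]. \tag{2}
$$
When $\alpha=0$ and $\bar\sigma_\ell=1$, the variables $s_\ell$ play no role and all learning rates equal $1$. Then (2) is plain gradient flow in μP. In general, these learning rates follow the balanced contributions principle of [1]: they give every layer the same explicit scale factor, see (7) below.

The backward pass consists of $b^i_\ell=(\partial F_i/\partial f^i_\ell)^\top$ and $z^i_\ell=(\partial F_i/\partial g^i_\ell)^\top$. With $D^i_\ell=\mathrm{diag}(\phi'(f^i_\ell))$,
$$
b_L^i=m^{-1/2},\qquad z^i_\ell=\sigma_{\ell+1}W_{\ell+1}^\top b^i_{\ell+1},\qquad b^i_\ell=D^i_\ell z^i_\ell .
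$$
The gradients satisfy
$$
\nabla_{W_\ell}F_i=\sigma_\ell\, b^i_\ell (g^i_{\ell-1})^\top,\qquad \langle W_\ell,\nabla_{W_\ell}F_i\rangle=\langle b^i_\ell,f^i_\ell\rangle=\langle z^i_{\ell-1},g^i_{\ell-1}\rangle,\qquad \partial_{s_\ell}F_i=\alpha\langle b^i_\ell,f^i_\ell\rangle. \tag{3}
$$
Define the *norm growth* $N_\ell(t)=\|W_\ell(t)\|^2-\|W_\ell(0)\|^2$ and $N=\sum_\ell N_\ell$. By (3), $\dot s_\ell=\frac\alpha2\dot N_\ell$, so
$$
\sigma_\ell(t)^2=\sigma_\ell(0)^2\,e^{\alpha^2N_\ell(t)}. \tag{4}
$$
The residual obeys $\dot r=-\mathcal Kr$, where $\mathcal K_{ik}=\sum_\ell\eta_\ell\langle\nabla_\ell F_i,\nabla_\ell F_k\rangle$ is the NTK.

**Lemma 2.1.** *The flow (2) exists for all $t\geq0$ from every initial point. There is a finite nondecreasing function $\Psi$, depending only on $L,\alpha,\bar\sigma$, such that whenever $\|s(0)\|_\infty\le1$,*
$$
\int_0^t\|\dot w\|\le\Psi(\Lambda(t)),\qquad\text{where }\ \Lambda(t):=\int_0^t\sqrt{-\dot{\mathcal L}}\le\sqrt{t\,\mathcal L(0)} .
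$$

*Proof.* The bound on $\Lambda$ is the Cauchy–Schwarz inequality. Since $-\dot{\mathcal L}=\sum_\ell\|\dot w_\ell\|^2/\eta_\ell$, we have $\int_0^t\|\dot w_\ell\|\le\Lambda(t)\sup_{[0,t]}\sqrt{\eta_\ell}$. Now $\eta_1=1$, and $\eta_\ell$ depends only on $s_1,\dots,s_{\ell-1}$. Induction on $\ell$ thus bounds the length of the trajectory in terms of $\Lambda(t)$ and $\|s(0)\|_\infty$. This also excludes blow-up. ∎

The map $w(0)\mapsto w(t)$ is therefore smooth and injective. Let $J(t)>0$ be its Jacobian determinant at $w(0)$, and define the *entropy*
$$
H(t)=\tfrac12N(t)-\tfrac1m\log J(t).
$$
Let $\gamma$ denote both the law of $W(0)=(W_\ell(0))_\ell$ and its density. By construction,
$$
\gamma(W(0))=e^{mH(t)}\,\gamma(W(t))\,J(t).
$$
For $\alpha=0$, this says that $mH(t)$ is the log-likelihood ratio between the trained and the initial laws, evaluated at $W(t)$. The next statement shows that it limits the flow's access to rare events.

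**Proposition 2.2 (Transfer).** *Let $A$ be a Borel set of parameters, with slices $A_s=\{W:(W,s)\in A\}$. For all $t\ge0$, $S>0$ and $h\in\mathbb R$,*
$$
\mathbf P\big(w(t)\in A,\ \|s(t)\|_\infty\le S,\ H(t)\le h\big)\le (S\sqrt m)^L\,e^{mh}\sup_{\|s\|_\infty\le S}\gamma(A_s).
$$

*Proof.* On this event, the density of $w(0)$ is at most $(m/2\pi)^{L/2}e^{mh}\gamma(W(t))J(t)$. Change variables from $w(0)$ to $w(t)$, then integrate over $W\in A_s$ and $s\in[-S,S]^L$. ∎

To compute $H$ we use the backward-to-feature kernel (BFK) of [1] for a single input, normalized as
$$
K^i_v=\frac1{m\,\eta_{v+1}}\sum_{\ell\le v}\eta_\ell\Big(\frac{\partial f^i_v}{\partial W_\ell}\Big)\Big(\frac{\partial f^i_v}{\partial W_\ell}\Big)^{\!\top},\qquad v\in[1:L-1].
$$
The chain rule and the relation $\eta_{v+1}=\sigma_v^2\eta_v$ give
$$
K_1^i=I,\qquad K^i_v=\|g^i_{v-1}\|_{\rm rms}^2\,I+W_vD^i_{v-1}K^i_{v-1}D^i_{v-1}W_v^\top. \tag{5}
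$$

**Theorem 2.3 (Entropy speed formula).** *At every width and every time,*
$$
\dot H=\frac12\dot N+\sum_{i=1}^n r_i\sum_{v=1}^{L-1}\eta_{v+1}\big\langle z^i_v\odot\phi''(f^i_v),\,\mathrm{diag}\,K^i_v\big\rangle+\frac1m\Big(\mathrm{tr}\,\mathcal K+\sum_{i,\ell}r_i\,\eta_\ell\,\partial^2_{s_\ell}F_i\Big). \tag{6}
$$

*Proof.* The learning rate $\eta_\ell$ does not depend on $w_\ell$. Liouville's formula thus gives
$$
-\frac{d}{dt}\log J=\sum_\ell\eta_\ell\Delta_{w_\ell}\mathcal L=\mathrm{tr}\,\mathcal K+\sum_{i,\ell}r_i\,\eta_\ell\big(\Delta_{W_\ell}F_i+\partial_{s_\ell}^2F_i\big).
$$
Let $\partial$ be the derivative with respect to one entry of $W_\ell$. Then $\partial^2f^i_\ell=0$ and, for $v\ge\ell$,
$$
\partial^2f^i_{v+1}=\sigma_{v+1}W_{v+1}\big(\phi''(f^i_v)\odot\partial f^i_v\odot\partial f^i_v+D^i_v\,\partial^2f^i_v\big).
$$
Hence $\partial^2F_i=\sum_{v=\ell}^{L-1}\langle z^i_v\odot\phi''(f^i_v),\,\partial f^i_v\odot\partial f^i_v\rangle$. Multiply by $\eta_\ell$ and sum over the entries and over $\ell$. For each $v$, the vectors $\eta_\ell\,\partial f^i_v\odot\partial f^i_v$ add up to $m\eta_{v+1}\mathrm{diag}\,K^i_v$. ∎

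## 3 Quantifying the entropy and the cost of collapse

Proofs not given in this section are in Appendix A.

### 3.1 Local bounds

Two families of quantities measure collapse. They are the Gram matrices $(G_\ell)_{ik}=\frac1m\langle g^i_\ell,g^k_\ell\rangle$ and the normalized backward vectors $\hat b^i_\ell=\sqrt m\,b^i_\ell/\prod_{k>\ell}\sigma_k$. The latter satisfy $\hat b^i_L=1$ and $\hat b^i_\ell=D^i_\ell W_{\ell+1}^\top\hat b^i_{\ell+1}$. For $a\in\mathbb R^n$ and any $\ell\in[1:L]$,
$$
a^\top\mathcal Ka\ \ge\ \eta_\ell\Big\|\sum_ia_i\nabla_{W_\ell}F_i\Big\|^2=\frac{\eta_{L+1}}m\Big\|\sum_ia_i\hat b^i_\ell(g^i_{\ell-1})^\top\Big\|^2\ \ge\ \eta_{L+1}\,\lambda_{\min}(G_{\ell-1})\sum_ia_i^2\|\hat b^i_\ell\|^2. \tag{7}
$$
The last inequality is obtained row by row.

Let $E_0$ be the event that $\|W_\ell(0)\|_{\rm op}\le3$ and $|s_\ell(0)|\le1$ for all $\ell$. It holds w.o.p., by the standard bound $\gamma(\|W_\ell\|_{\rm op}>2+u)\le e^{-mu^2/2}$ for $m\geq d$. On $E_0$, we have $\|r(t)\|\le\|r(0)\|\le r_0:=\|y\|+C$. For $R>0$, set
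$$
\tau_R=\inf\Big\{t:\int_0^t\big(\|\dot w\|+\|r\|\big)\ge R\Big\}\in(0,\infty].
$$

**Lemma 3.1.** *On $E_0$, the following hold for $t\le\tau_R$.*

*(a) The quantities $\sigma_\ell^{\pm1}$, $\|W_\ell\|_{\rm op}$, $\|f^i_\ell\|/\sqrt m$, $\|g^i_\ell\|/\sqrt m$, $\sqrt m\|b^i_\ell\|$, $\sqrt m\|z^i_\ell\|$, $\|K^i_v\|_{\rm op}$, $\|\nabla F_i\|$ and $\|\nabla^2F_i\|_{\rm op}/\sqrt m$ are at most $C_R$.*

*(b) We have $\|\dot w\|+|\dot N_\ell|\le C_R\|r\|$. The time derivatives of $f^i_\ell$, $G_\ell$, $\hat b^i_\ell$ and $\mathcal K$ have norm at most $C_R\sqrt m\,\|r\|$.*

*(c) If also $t\le\sqrt m$, then $|H(t)|\le C_R$.*

Prop. 2.2 deals with one time at once. We apply it on the grid $\mathcal T=\frac1m\mathbb Z\cap[0,\lfloor\sqrt m\rfloor]$, which has polynomial size. The next lemma handles all other times.

**Lemma 3.2.** *Fix $R,\delta>0$ and let $m$ be large. Suppose that $E_0$ holds and that $\lambda_{\min}(\mathcal K)\ge\delta$ on $\mathcal T\cap[0,\tau_R]$. Then every finite $t\le\tau_R$ admits a grid time $t'\le t$ such that $N$, $G_\ell$, $\hat b^i_\ell$ and $\mathcal K$ change by at most $C_R/\sqrt m$ between $t'$ and $t$.*

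### 3.2 The entropy of sine networks

The bound in Lemma 3.1(c) grows with the length of the trajectory. For the sine, two identities remove this dependence. The first is $\phi^2+\phi'^2=1$. It makes the diagonal of the BFK asymptotically constant, regardless of the input and of what the network has learned.

**Lemma 3.3.** *Let $\phi=\sin$ and $R,\varepsilon>0$. W.o.p., $\|\mathrm{diag}\,K^i_v(t)-\mathbf 1\|_{\rm rms}\le\varepsilon$ for all $i,v$ and all $t\le\tau_R$.*

The second identity is $\phi''=-\phi$. It then turns the main term of (6) into a total derivative.

**Proposition 3.4 (Entropy and norm growth).** *Let $\phi=\sin$ and $R,\varepsilon>0$. W.o.p., for all $t\le\min(\tau_R,\sqrt m)$,*
$$
\big|H(t)-N(t)+\tfrac12N_1(t)\big|\le\varepsilon .
$$

*Proof.* Work on $E_0$ and on the event of Lemma 3.3 with tolerance $\varepsilon'$. Since $\|z^i_v\|\le C_R/\sqrt m$, replacing $\mathrm{diag}\,K^i_v$ by $\mathbf 1$ in (6) causes an error of at most $C_R\,\varepsilon'\|r\|$. By (3), the middle term of (6) becomes
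$$
-\sum_{v=1}^{L-1}\eta_{v+1}\sum_ir_i\langle z^i_v,g^i_v\rangle=\sum_{v=1}^{L-1}\langle W_{v+1},\dot W_{v+1}\rangle=\tfrac12(\dot N-\dot N_1).
$$
The last term of (6) has size at most $C_R(1/m+\|r\|/\sqrt m)$. Integrate, using $\int_0^t\|r\|\le R$ and $t\le\sqrt m$. The total error is at most $C_R(\varepsilon'+m^{-1/2})$, which is below $\varepsilon$ for small $\varepsilon'$ and large $m$. ∎

### 3.3 The Gaussian measure of collapsed networks

In the next statement, $s$ is fixed and $W$ has law $\gamma$. Let $\mu(w)$ be the smallest of the numbers $\lambda_{\min}(G_\ell)$ and $\|\hat b^i_\ell\|^2$, over $\ell\in[1:L-1]$ and $i\in[1:n]$.

**Proposition 3.5.**

*(a) For all $h,S>0$ there is $\delta>0$ such that $\gamma(\mu\le\delta)\le e^{-hm}$ for all large $m$, uniformly over $\|s\|_\infty\le S$.*

*(b) Let $\phi=\sin$ and $\sigma_*>0$. There is $C_*\geq1$, depending only on the inputs, $L$ and $\sigma_*$, such that for all $m\geq2$, $\delta\in(0,1]$ and $s$ with $\sigma_1\ge\sigma_*$,*
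$$
\gamma\big(\|\hat b^i_\ell\|^2\le\delta\big)\le C_*^m\,\delta^{\frac{m-1}4},\qquad\gamma\big(\lambda_{\min}(G_1)\le\delta\big)\le C_*^m\,\delta^{\frac m{8n-4}-\frac n2}.
$$

Part (b) requires no upper bound on the scales. This is why the final convergence rate does not depend on the labels.

## 4 Ensuring feature learning during training

Let $\mathbf f_v=(f^i_v)_i\in\mathbb R^{nm}$ be the features of the whole batch. Let $\mathbf b_v=(r_ib^i_v)_i$ be the gradient of $\mathcal L$ with respect to them. The BFA $\theta_v$ is the angle between $\dot{\mathbf f}_v$ and $-\mathbf b_v$. The feature speed formula [1, Thm. 2.1], a consequence of the chain rule, reads
$$
\cos(\theta_v)\,\|\mathbf b_v\|\,\|\dot{\mathbf f}_v\|=\sum_{\ell\le v}\eta_\ell\|\nabla_\ell\mathcal L\|^2. \tag{8}
$$
Almost surely $r(0)\ne0$. Then $r(t)\neq0$ for all $t$, because $\dot r=-\mathcal Kr$. We write $A\asymp B$ for $c_RB\le A\le C_RB$.

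**Theorem 4.1.** *Assume (H1–3) and let $\alpha\ge0$ and $R>0$. W.o.p., the following hold for all $t\le\tau_R$.*

- **(NC) No collapse.** *The eigenvalues of $G_\ell$ and the numbers $\sqrt m\|b^i_\ell\|$ are $\asymp1$ for $\ell\in[1:L-1]$.*
- **(LD) Loss decay.** *$-\dot{\mathcal L}\asymp\mathcal L$.*
- **(BC) Balanced contributions.** *$\eta_\ell\|\nabla_\ell\mathcal L\|^2\asymp\mathcal L$ for $\ell\in[2:L]$.*
- **(FL) Feature learning.** *$\|\dot{\mathbf f}_v\|_{\rm rms}\asymp\sqrt{\mathcal L}$ and $\cos(\theta_v)\asymp1$ for $v\in[2:L-1]$.*

*If the inputs are linearly independent, (BC) and (FL) also hold at index $1$. In particular, all these properties hold w.o.p. on any fixed interval $[0,T]$, with constants independent of the width.*

*Proof.* Work on $E_0$. At grid times $t\le\tau_R$, we have $\|s(t)\|_\infty\le R+1$, and $H(t)\le h:=C_R$ by Lemma 3.1(c). By Prop. 3.5(a), choose $\delta$ with $\gamma(\mu\le\delta)\le e^{-(h+1)m}$ for $\|s\|_\infty\le R+1$. Prop. 2.2 and a union bound show that w.o.p. $\mu(w(t))>\delta$ on $\mathcal T\cap[0,\tau_R]$.

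By (7) with $\ell=2$, we get $\lambda_{\min}(\mathcal K)\geq c_R$ at these times. Lemma 3.2 then gives $\mu(w(t))\ge\delta/2$ for all $t\le\tau_R$. Together with (7) for $a=r$ and Lemma 3.1(a), this proves (NC), (BC) and (LD).

For $v\ge2$, the right side of (8) is now at least $c_R\|r\|^2$. The three factors on the left are at most $1$, $C_R\|r\|/\sqrt m$ and $C_R\sqrt m\|r\|$ respectively. Each must therefore be of the order of its upper bound, which is (FL). For linearly independent inputs $G_0$ is invertible, so (7) can also be used with $\ell=1$.

Finally, Lemma 2.1 gives $\tau_R>T$ on $E_0$ as soon as $R>\Psi(r_0\sqrt T)+r_0T$. ∎

## 5 Global convergence of deep sine MLPs

The constants in Thm. 4.1 deteriorate with $R$, so that theorem does not imply convergence. Prop. 3.4 provides constants that are independent of $R$. Set
$$
\kappa=4\ \text{ if the inputs are linearly independent},\qquad\kappa=8n\ \text{ otherwise}.
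$$

**Theorem 5.1 (Global convergence).** *Let $\phi=\sin$ and assume (H1) and (H3). There is $\lambda>0$, depending only on the inputs, $L$, $\alpha$ and $\bar\sigma$, such that the following hold for every $y\in\mathbb R^n$.*

*(i) If $\alpha^2\ge\kappa$, then w.o.p.*
$$
\lambda_{\min}(\mathcal K(t))\ge\lambda\qquad\text{and}\qquad\mathcal L(t)\le e^{-2\lambda t}\mathcal L(0)\qquad\text{for all }t\ge0 .
$$
*The parameters converge to a point of zero loss. The conclusions of Thm. 4.1 hold on all of $[0,\infty)$, with constants independent of time and width.*

*(ii) For any $\alpha\ge0$ and $B>0$, w.o.p.*
$$
\lambda_{\min}(\mathcal K(t))\ge\lambda\,e^{(\alpha^2-\kappa)N(t)}
$$
*for all $t$ before $N$ first reaches $B$. If $N$ never reaches $B$, the loss tends to zero exponentially fast, at a rate independent of the width.*

The exponent in (ii) reflects two competing effects. A norm growth $N$ creates entropy at most $N+C$, which lets collapse reduce the kernel by a factor of order at most $e^{\kappa N}$. By (4), the same growth multiplies the factor $\eta_{L+1}$ in (7) by $e^{\alpha^2N}$.

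*Proof.* Fix $R>0$, to be chosen in Step 3. Work on $E_0$ and on the event of Prop. 3.4 with $\varepsilon=1$. Recall that $c$ and $C$ depend neither on $R$ nor on $y$.

*Step 1: grid times.* We have $N_1\ge-\|W_1(0)\|^2\ge-9d$. By (4), at all times,
$$
\sigma_1\ge\sigma_*:=\bar\sigma_1e^{-\alpha-9d\alpha^2/2},\qquad\eta_{L+1}\ge c\,e^{\alpha^2N}. \tag{9}
$$
By Prop. 3.4,
$$
H\le N+\tfrac92d+1\quad\text{on }\mathcal T\cap[0,\tau_R]. \tag{10}
$$
Take $C_*$ from Prop. 3.5(b) and let $c_1=(eC_*)^{-(8n-4)}$. For an integer $h\ge0$, let $A^h$ be the set of parameters that satisfy $\sigma_1\ge\sigma_*$ and at least one of
$$
\lambda_{\min}(G_1)\le c_1e^{-(8n-4)h},\qquad\min_{i,\ell}\|\hat b^i_\ell\|^2\le c_1e^{-4h}.
$$
Prop. 3.5(b) gives $\gamma(A^h_s)\le C_h\,e^{-(h+1)m}$ for all $s$, where $C_h$ is independent of $m$.

Apply Prop. 2.2 with $S=R+1$ at each grid time. Do so for the set $A^h$ at level $h$, for each of the finitely many integers $0\le h\le C_R+1$, where $C_R$ comes from Lemma 3.1(c). Do so also for the whole parameter space at level $-1$. Each resulting probability is at most $e^{-m}$ times a polynomial in $m$. Hence w.o.p., for all $t\in\mathcal T\cap[0,\tau_R]$,
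$$
H(t)>-1\qquad\text{and}\qquad w(t)\notin A^{\lceil H(t)\rceil}.
$$
By (9) and (10), at these times,
$$
N\ge-C,\qquad\lambda_{\min}(G_1)\ge c\,e^{-(8n-4)N},\qquad\|\hat b^i_\ell\|^2\ge c\,e^{-4N}.
$$
Insert these bounds and (9) into (7). Use $\ell=2$ in general, and $\ell=1$ if the inputs are linearly independent. This gives
$$
N(t)\ge-C\qquad\text{and}\qquad\lambda_{\min}(\mathcal K(t))\ge c\,e^{(\alpha^2-\kappa)N(t)}. \tag{11}
$$

*Step 2: all times up to $\tau_R$.* By Lemma 3.1(b), $|N|\le C_R$ up to time $\tau_R$. The kernel bound in (11) is therefore at least some $c_R>0$, and Lemma 3.2 applies. After halving $c$ and adding $1$ to $C$, (11) holds for all $t\le\tau_R$ once $m$ is large.

*Step 3: removing the stopping time.* Suppose that $\lambda_{\min}(\mathcal K)\ge\lambda'>0$ on $[0,t]$. On this interval $\|r\|$ decays at rate at least $\lambda'$, and
$$
-\frac d{dt}\|r\|=\frac{r^\top\mathcal Kr}{\|r\|}\ge\sqrt{\lambda'}\,\sqrt{-\dot{\mathcal L}} .
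$$
Thus $\Lambda(t)\le r_0/\sqrt{\lambda'}$. Lemma 2.1 then yields
$$
\int_0^t\big(\|\dot w\|+\|r\|\big)\le\rho(\lambda'):=\Psi\big(r_0/\sqrt{\lambda'}\big)+r_0/\lambda'. \tag{12}
$$
Let $\lambda=c\,e^{-|\alpha^2-\kappa|C}$, with the constants of (11). This number depends neither on $R$ nor on $y$.

For (i), choose $R=\rho(\lambda)+1$. By (11), $\lambda_{\min}(\mathcal K)\ge\lambda$ up to time $\tau_R$. By (12), $\tau_R$ cannot be finite. The kernel bound and the decay of the loss therefore hold for all time. The trajectory has finite length, so it converges. Thm. 4.1 with this $R$ gives the last claim.

For (ii), let $\lambda'=c\min_{u\in[-C,B]}e^{(\alpha^2-\kappa)u}$ and choose $R=\rho(\lambda')+1$. By (11) and (12), the time $\tau_R$ cannot occur before $N$ reaches $B$. So (11) holds until then. ∎

**The weights travel arbitrarily far.** In (i), the hyper-parameters are fixed before the labels are chosen. At the limit point, $\|y\|_\infty\le\sigma_L\|W_L\|$ because $|\sin|\le1$. With (4), this gives
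$$
\|W_L(\infty)\|^2\ge\frac2{1+\alpha^2}\log\|y\|_\infty-C .
$$
For large labels, the weights thus leave any prescribed ball around their initialization, while the lower bound $\lambda$ does not change. Analyses that linearize the network at initialization do not reach this regime.

**Frozen scales.** For plain gradient flow, part (ii) leaves one way to fail: the norm growth must be at least logarithmic in time.

**Corollary 5.2.** *In the setting of Thm. 5.1, let $\alpha=0$, $T>0$ and $\varepsilon\in(0,1)$. W.o.p.,*
$$
\mathcal L(T)\le\varepsilon\,\mathcal L(0)\qquad\text{or}\qquad\max_{t\le T}N(t)\ge\frac1\kappa\log\frac{2\lambda T}{\log(1/\varepsilon)} .
$$

*Proof.* Let $B$ be the right side of the second inequality. If $B\le0$, that inequality holds because $N(0)=0$. If $B>0$ and $N<B$ on $[0,T]$, Thm. 5.1(ii) gives $\mathcal L(T)\le\exp(-2\lambda e^{-\kappa B}T)\,\mathcal L(0)=\varepsilon\mathcal L(0)$. ∎

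## 6 Conclusion

The entropy speed formula carries Gaussian estimates along training without constructing an infinite-width limit. For smooth activations, it shows that the properties used to design μP persist well beyond the first step. For sine networks with trained scales, it gives global convergence with feature learning at every depth and for all labels.

The results concern gradient flow with depth and sample size fixed. The required width depends on the labels, and our proof gives a very large bound for it. The integration of the entropy uses both the sine and the exact learning rates (2). The main questions left open are whether the norms can actually diverge when the scales are frozen, and whether the entropy can be bounded uniformly in time for other activations.

## A Deferred proofs

### Proof of Lemma 3.1

(a) For $t\le\tau_R$, we have $\|W_\ell\|_{\rm op}\le3+R$ and $|s_\ell|\le1+R$. The forward and backward recursions, with (3) and (5), give every bound except the one on the Hessian.

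Let $\partial$ be the derivative along a unit direction in parameter space, and drop the index $i$. From
$$
\partial f_\ell=\alpha(\partial s_\ell)f_\ell+\sigma_\ell(\partial W_\ell)g_{\ell-1}+\sigma_\ell W_\ell\,\partial g_{\ell-1}
$$
we get $\|\partial f_\ell\|,\|\partial g_\ell\|\le C_R\sqrt m$ by induction on $\ell$. Next,
$$
\partial b_\ell=\phi''(f_\ell)\odot\partial f_\ell\odot z_\ell+D_\ell\,\partial z_\ell .
$$
The first term has norm at most $C\|\partial f_\ell\|\|z_\ell\|\le C_R$. Also $\|\partial z_\ell\|\le C_R(\|b_{\ell+1}\|+\|\partial b_{\ell+1}\|)$. Downward induction from $\partial b_L=0$ gives $\|\partial b_\ell\|\le C_R$. Differentiating (3) then gives $\|\partial\nabla F_i\|\le C_R\sqrt m$.

(b) By (a), $\|\dot w\|\le C_R\|r\|$. By (3), $\dot N_\ell=-2\eta_\ell\sum_ir_i\langle b^i_\ell,f^i_\ell\rangle$, which has size at most $C_R\|r\|$. The remaining claims follow from the directional derivative bounds above.

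(c) We have $\|z^i_v\|_1\le\sqrt m\|z^i_v\|\le C_R$, and the entries of $\mathrm{diag}\,K^i_v$ are at most $C_R$. Formula (6) thus gives $|\dot H|\le C_R(\|r\|+1/m)$. Integrate from $H(0)=0$. ∎

### Proof of Lemma 3.2

By Lemma 3.1(b), it suffices to find a grid time $t'\le t$ with $\int_{t'}^t\|r\|\le r_0/m$. Let $t_*=\lfloor\sqrt m\rfloor$. For $t\le t_*$, take the last grid time not exceeding $t$.

Suppose now that $\tau_R>t_*$. By the previous case, $\lambda_{\min}(\mathcal K)\ge\delta/2$ on $[0,t_*]$ for large $m$. This bound continues to hold for $t\in[t_*,\tau_R]$ as long as $\int_{t_*}^t\|r\|\le r_0/m$. During that period $\|r(t)\|\le r_0e^{-\delta t/2}$, so
$$
\int_{t_*}^t\|r\|\le\frac{2r_0}\delta e^{-\delta t_*/2}<\frac{r_0}m
$$
for large $m$. By continuity, the integral never reaches $r_0/m$ up to time $\tau_R$. Hence $t'=t_*$ works for all later $t$. ∎

### Proof of Lemma 3.3

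The matrices $D^i_v$ depend on the weights through the whole training history. We therefore prove a bound that is uniform over all their possible values.

Let $D=(D_1,\dots,D_{L-2})$ be any family of diagonal matrices with entries in $[-1,1]$. Define $K_1(W,D)=I$ and
$$
K_v(W,D)=\big(1-\tfrac1m\mathrm{tr}\,D_{v-1}^2\big)I+W_vA_vW_v^\top,\qquad A_v=D_{v-1}K_{v-1}(W,D)D_{v-1}.
$$
Since $\sin^2+\cos^2=1$, (5) shows that $K^i_v(t)=K_v(W(t),D^i(t))$.

*Initial weights.* Take $W=W(0)$. Put
$$
e_v=\frac1m\sum_j|(K_v)_{jj}-1|,\qquad X_j=(W_vA_vW_v^\top)_{jj}-\frac1m\mathrm{tr}\,A_v .
$$
Then
$$
(K_v)_{jj}-1=X_j+\frac1m\sum_k(D_{v-1})_{kk}^2\big((K_{v-1})_{kk}-1\big),
$$
so $e_v\le e_{v-1}+\frac1m\sum_j|X_j|$.

Condition on $W_2,\dots,W_{v-1}$, with operator norms at most $3$. The matrix $A_v$ is then a deterministic function of $D$, with $\|A_v\|_{\rm op}\le C$. This function is $C$-Lipschitz from the entrywise maximum norm to the operator norm.

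Fix $D$ and signs $\xi\in\{\pm1\}^m$, and let $a_k$ be the eigenvalues of $A_v$. By rotation invariance of the rows of $W_v$,
$$
\frac1m\sum_j\xi_jX_j\overset{\rm law}=\frac1{m^2}\sum_{j,k}\xi_ja_k(Z_{jk}^2-1),
$$
where the $Z_{jk}$ are independent standard Gaussians. For fixed $\delta\in(0,1)$, Bernstein's inequality shows that this sum exceeds $\delta$ with probability at most $e^{-c\delta^2m^2}$.

Take a union bound over the $2^m$ sign vectors and over a $\delta$-net of the families $D$, of size at most $(3/\delta)^{Lm}$. On $E_0$, passing from the net to an arbitrary $D$ changes each $X_j$ by at most $C\delta$. So w.o.p. $\frac1m\sum_j|X_j|\le C\delta$ for all $D$ and $v$. As $e_1=0$, we get $e_v\le C\delta$. The diagonal entries of $K_v$ are bounded by $C$, hence
$$
\sup_D\|\mathrm{diag}\,K_v(W(0),D)-\mathbf 1\|_{\rm rms}\le C\sqrt\delta .
$$

*Trained weights.* Let $\|W-W(0)\|\le R$ and keep $D$ fixed. The multiple of the identity in the recursion does not depend on $W$. Using $\|AB\|\le\|A\|_{\rm op}\|B\|$, induction on $v$ gives the Frobenius bound
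$$
\|K_v(W,D)-K_v(W(0),D)\|\le C_R .
$$
The two diagonals thus differ by at most $C_R/\sqrt m$ in RMS norm. Choose $\delta$ small and then $m$ large. ∎

### Proof of Proposition 3.5

We start with two estimates that serve for both parts.

**A negative moment of the backward pass.** Fix one input and drop its index. Let $\mathcal F=\sigma(f_1,\dots,f_L)$. By (H2), almost surely $g_k\ne0$ and $\phi'(f_{k,j})\ne0$ for all $k,j$. Let $j_k$ be an index maximizing $|g_{k,j}|$. Let $S_k\subset[1:m]\setminus\{j_k\}$ be $\mathcal F$-measurable sets with a common deterministic size $M\ge m/3$. We claim that
$$
\mathbf E\big[\|\hat b_\ell\|^{-M/2}\,\big|\,\mathcal F\big]\le C^m\prod_{k=\ell}^{L-1}\prod_{j\in S_k}|\phi'(f_{k,j})|^{-1/2}, \tag{13}
$$
where $C$ depends only on $L$.

Let $u_k=g_k/\|g_k\|$ and $P_k=I-u_ku_k^\top$. The forward pass reveals only the product $W_{k+1}u_k$ of each matrix. Given $\mathcal F$, the matrices $W_{k+1}P_k$ are therefore independent, with independent $\mathcal N(0,P_k/m)$ rows.

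Condition also on $W_{k+2},\dots,W_L$, which together with $\mathcal F$ determine $\hat b_{k+1}$. The vector
$$
\zeta=\sqrt m\,W_{k+1}^\top\hat b_{k+1}/\|\hat b_{k+1}\|
$$
is then Gaussian with covariance $P_k$. The covariance of its restriction to $S_k$ is at most $I$, and has determinant
$$
1-\sum_{j\in S_k}u_{k,j}^2\ \ge\ u_{k,j_k}^2\ \ge\ 1/m .
$$
The density of this restriction is thus at most $\sqrt m$ times that of a Gaussian with the same mean and identity covariance. For a standard Gaussian $Z$, we have $\sup_a\mathbf E|a+Z|^{-1/2}\le3$. The conditional expectation of $\prod_{j\in S_k}|\zeta_j|^{-1/2}$ is therefore at most $\sqrt m\,3^M$.

By the arithmetic-geometric mean inequality,
$$
\frac{\|\hat b_k\|^2}{\|\hat b_{k+1}\|^2}=\frac1m\sum_j\phi'(f_{k,j})^2\zeta_j^2\ge\frac13\prod_{j\in S_k}|\phi'(f_{k,j})\zeta_j|^{2/M}.
$$
In particular, every $\hat b_k$ is almost surely nonzero, by downward induction from $\hat b_L=1$. Raise the inequality to the power $-M/4$ and take conditional expectations successively for $k=\ell,\dots,L-1$. This proves (13).

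**A net bound for Gram matrices.** Let $\psi_1,\dots,\psi_m\in\mathbb R^n$ be i.i.d. and let $G=\frac1m\sum_j\psi_j\psi_j^\top$. Let $\varepsilon\le1\le U$, and suppose that $\mathbf P(|\langle a,\psi_1\rangle|\le3\varepsilon)\le p$ for all unit vectors $a$. Then
$$
\mathbf P\big(\lambda_{\min}(G)\le\varepsilon^2,\ G\preceq U^2I\big)\le(3U/\varepsilon)^n\,2^mp^{m/2}. \tag{14}
$$
Indeed, take an $(\varepsilon/U)$-net of the unit sphere with at most $(3U/\varepsilon)^n$ points. On the event in (14), some point $a$ of the net satisfies $a^\top Ga\le4\varepsilon^2$. At least $m/2$ indices $j$ then satisfy $|\langle a,\psi_j\rangle|\le3\varepsilon$. A union bound over $a$ and over sets of indices gives (14).

**Proof of (b).** Let $p_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. By monotonicity, $\sum_{k\ge1}p_\sigma(k)\le\frac12$. Moreover $\cos\ge\frac12$ on $[-1,1]$, and the integrals of $|\cos|^{-1/2}$ over unit intervals are uniformly bounded. Hence
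$$
\sup_{\sigma>0}\mathbf E|\cos(\sigma Z)|^{-1/2}<\infty .
$$
Apply (13) with $M=m-1$. Since $|\cos|\le1$, the products can be extended to all $j$. Given the previous layers, the entries of $f_k$ are i.i.d. centered Gaussians. Therefore $\mathbf E\|\hat b_\ell\|^{-(m-1)/2}\le C^m$, with $C$ depending only on $L$. Markov's inequality gives the first bound.

For the second bound we use the Turán–Nazarov inequality [20]. It states that there is an absolute constant $C_0$ such that, for $q(u)=\sum_{k=1}^Qc_ke^{\mathrm i\omega_ku}$ with real $\omega_k$, any interval $I$ and any measurable $E\subset I$ of positive measure,
$$
\sup_I|q|\le(C_0|I|/|E|)^{Q-1}\sup_E|q| .
$$
By (H1), we can fix a unit vector $e$ such that the $2n$ numbers $\pm\langle e,x_i\rangle$ are distinct. Write a row of $\sigma_1\sqrt m\,W_1$ as $ue+u^\perp$, where $u\sim\mathcal N(0,\sigma_1^2)$ is independent of $u^\perp$. Given $u^\perp$ and a unit vector $a$, the function
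$$
q(u)=\sum_ia_i\sin\big(u\langle e,x_i\rangle+\langle u^\perp,x_i\rangle\big)
$$
is an exponential sum with these $2n$ fixed frequencies. The moduli of its coefficients add up to $\|a\|_1\ge1$.

The supremum over $[0,1]$ is a norm on this finite-dimensional space of sums, and translation changes only the phases of the coefficients. So $\sup_I|q|\ge c$ on every unit interval $I$. The Turán–Nazarov inequality gives
$$
\big|\{u\in I:|q(u)|\le3\varepsilon\}\big|\le C\varepsilon^{1/(2n-1)} .
$$
Since $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}p_{\sigma_1}\le1+1/\sigma_*$, we obtain
$$
\mathbf P(|q(u)|\le3\varepsilon)\le C(1+1/\sigma_*)\,\varepsilon^{1/(2n-1)},
$$
where $C$ depends only on the inputs. We always have $G_1\preceq nI$. Applying (14) with $U=\sqrt n$ and $\varepsilon=\sqrt\delta$ proves the second bound.

**Proof of (a).** We first check that the functions $u\mapsto\phi(\langle u,x_i\rangle)$ on $\mathbb R^d$ are linearly independent. Suppose that $\sum_ka_k\phi(\langle u,x_k\rangle)\equiv0$, and fix $i$. Differentiate once in each direction $x_i-\langle x_i,x_k\rangle x_k$, for $k\ne i$. This removes all terms but one and leaves
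$$
a_i\,\phi^{(n-1)}(\langle u,x_i\rangle)\prod_{k\ne i}\big(1-\langle x_i,x_k\rangle^2\big)\equiv0 .
$$
By (H1) and (H2), $a_i=0$.

Let $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is either a positive multiple of $G_0$ or positive definite. A nonzero analytic function vanishes only on a null set. So for every unit vector $a$, the variables $\sum_ia_i\phi(Z_i)$ and $\phi'(Z_1),\dots,\phi'(Z_n)$ are almost surely nonzero.

The probability that one of these variables has modulus at most $3\varepsilon$ is upper semicontinuous in $(\Sigma,a)$, and it decreases to $0$ as $\varepsilon\downarrow0$. By Dini's theorem, its supremum $p(\varepsilon)$ over unit vectors $a$ and over any compact set of such covariances tends to $0$.

By the operator norm tail bound, there is $U=U(h,S)\geq1$ such that $G_\ell\preceq U^2I$ for all $\ell$, outside an event of probability $Le^{-(h+1)m}$. We now choose $\varepsilon_1,\dots,\varepsilon_{L-1}$ successively.

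Given the previous layers, the vectors $(f^i_{\ell,j})_i$, for $j\in[1:m]$, are i.i.d. with law $\mathcal N(0,\sigma_\ell^2G_{\ell-1})$. This covariance lies in a compact set of the above type when $\ell=1$. It also does when $\ell\geq2$ and $\varepsilon_{\ell-1}^2I\preceq G_{\ell-1}\preceq U^2I$. Choose $\varepsilon_\ell\le1$ such that $2\sqrt{p(\varepsilon_\ell)}\le e^{-h-1}$ for that compact set.

By (14) and a binomial bound, the following hold for all $\ell\le L-1$ and all $i$, outside an event of probability $O(e^{-(h+1)m})$:
$$
\lambda_{\min}(G_\ell)>\varepsilon_\ell^2,\qquad\#\{j:|\phi'(f^i_{\ell,j})|>\varepsilon_\ell\}\ge m/2 .
$$
For fixed $i$, the second condition is measurable with respect to the forward pass on $x_i$. When it holds at all layers, apply (13) with $M=\lceil m/3\rceil$ and with each $S_k$ chosen among these indices. By Markov's inequality, the conditional probability that $\|\hat b^i_\ell\|^2\le\delta$ is at most $(C'\delta^{1/12})^m$, where $C'$ does not depend on $\delta\le1$ or on $m$. Choose $\delta\le\min_\ell\varepsilon_\ell^2$ with $C'\delta^{1/12}\le e^{-h-1}$. The total exceptional probability is $O(e^{-(h+1)m})$, which is at most $e^{-hm}$ for large $m$. ∎
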